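\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cyc}{\mathrm{Cycle}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Message Passing with Constant Storage per Link: Almost Optimal Worst-Case Convergence Time for Polynomially Conditioned Diagonally Dominant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Belief Propagation (BP) solves a generalised diagonally dominant linear system, symmetric or not, while each node stores, processes and sends only a constant number of scalars per link. It can need on the order of $1/(1-\rho)$ iterations, where $\rho$ is the spectral radius of the absolute Jacobi matrix. We ask how fast any algorithm with these resources can be. For systems with $O(\log n)$-bit integer entries and a polynomially conditioned comparison matrix, we give a randomised synchronous algorithm that obeys the same limits, with $O(\log n)$-bit scalars. It reaches inverse polynomial accuracy in $2^{O(\sqrt{\log n})}(\sqrt n+\delta)$ iterations on every connected network with $n$ nodes, two-way links and diameter $\delta$. For row dominance ratios at most $1-1/\kappa$, the best possible worst-case iteration count over networks of diameter at most $\delta\ge\log_2 n$ is therefore $\min\{\kappa,\sqrt n+\delta\}$, up to a factor $2^{O(\sqrt{\log n})}$. The storage bound rests on the fact that, after scaling, a solution can be recomputed locally from a sparse random sample of its entries.
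\end{abstract}

\section{Introduction}\label{sec1}

Estimation in sensor networks, networked control and the analysis of Markov chains all lead to sparse linear systems $Ax=b$ in which each node owns one equation and wants one unknown. The nodes are often small devices, so their storage and computation should depend on the number of their neighbours rather than on the size of the network.

Gaussian Belief Propagation (BP) meets this requirement. For symmetric $A$, its convergence was proved under diagonal dominance in \cite{WF} and under generalised diagonal dominance in \cite{MJW,MVR}. It was extended to non-symmetric $A$ in \cite{CZF,Fan}; we call this extension the {\em BP solver}. Zhang, Cai and Fu \cite{ZCF} state the resource limits as three constraints, C1--C3, and ask for fast convergence subject to them. They prove that the error of the BP solver decays at least as fast as $\rho^k$, where $\rho<1$ is the spectral radius of the absolute Jacobi matrix, and they refine this bound using the gains of the loops in the graph. The bound is attained (Example 1). Hence the BP solver becomes arbitrarily slow as the loop gains approach one.

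Faster methods are known in other settings. Reweighted message passing can save a square root on symmetric consensus problems \cite{RT}. Forster et al.\ \cite{FGL} solve symmetric Laplacian systems with polynomially bounded weights in $n^{o(1)}(\sqrt n+\delta)$ rounds, where $\delta$ is the diameter, and Anagnostides et al.\ \cite{ALH} adapt this bound to the topology. These two results need symmetry, and their model limits neither local storage nor local computation. The almost linear time solvers for non-symmetric systems \cite{CKP17,CKK18} are not distributed over the graph of $A$. All four solvers store a chain of auxiliary matrices or a factorisation. A node restricted to a few scalars per link has no obvious place for such data.

Our aim is to determine the best convergence time possible under C1--C3, without symmetry. The contributions are as follows.
\begin{itemize}
\item The main result (Theorem~\ref{thm:1}) is a randomised algorithm obeying C1--C3, with words of $O(\log n)$ bits, that solves every polynomially conditioned generalised diagonally dominant system in $2^{O(\sqrt{\log n})}(\sqrt n+\delta)$ iterations. The nodes need to know neither $\rho$, nor a scaling that makes $A$ diagonally dominant, nor the topology. We know of no earlier bound of this kind under C1--C3, even for symmetric $A$.
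\item The storage bound comes from a recovery property (Lemma~\ref{lem:rec}). After scaling, a solution can be recomputed from a random fraction $1/M$ of its entries in $\poly(M,\log n)$ iterations with constant storage per link. All long-lived data can thus be kept at the sampled nodes, each of which borrows the memory of $M$ nearby nodes.
\item For polynomially conditioned systems with row dominance ratios at most $1-1/\kappa$, the optimal worst-case iteration count is $\min\{\kappa,\sqrt n+\delta\}$, up to a factor $2^{O(\sqrt{\log n})}$, when $\delta\ge\log_2n$ (Theorem~\ref{thm:2} and Corollary~\ref{cor:1}). Removing the limits on storage and computation would gain at most this factor.
\end{itemize}

Several ingredients are borrowed. Reduction to random terminals appears in \cite{DGGP}. The preconditioner of Lemma~\ref{lem:rec} has the additive multilevel form of \cite{BPX}, and our outer iteration is a multigrid W-cycle \cite{Hack}. Our samplers combine precision sampling \cite{AKO} with the bit tests of \cite{CM}, and share random thresholds between rows as in \cite{Cohen}. Building a preconditioner along a sequence of diagonal shifts follows \cite{KLM,JSS}, and the scaling in the Appendix follows \cite{AJSS}. Long paths are detected by random landmarks as in \cite{UY}. The lower bound uses the network and the argument of \cite{PR,DHK}. We prove all that we use, apart from the Chernoff and Bernstein inequalities.

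Section~\ref{sec2} states the problem and Section~\ref{sec3} the algorithm. Section~\ref{sec4} analyses its basic operations, and Section~\ref{sec5} proves the main results. Examples and conclusions follow in Sections~\ref{sec6} and~\ref{sec7}.

\section{Problem Formulation}\label{sec2}

Let $G=\{V,E\}$ be a connected undirected network with $V=\{1,\ldots,n\}$, neighbour sets $N_i$ and diameter $\delta$. Node $i$ knows $n$, its own index, and the $i$-th equation of
\begin{align}
Ax=b, \label{eq:Axb}
\end{align}
where $a_{ij}=0$ unless $j=i$ or $j\in N_i$. A link may carry zero entries. Node $i$ must compute the $i$-th entry of $x^\star=A^{-1}b$.

Iterations are synchronous. A {\em word} has $O(\log n)$ bits, so that many numbers cannot be hidden in one scalar. The constraints of \cite{ZCF} then read as follows.
\begin{enumerate}
\item[C1:] In one iteration, a node sends one message of $O(1)$ words to each neighbour.
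\item[C2:] In one iteration, node $i$ performs $O(|N_i|)$ operations on words. Drawing a random word is one operation.
\item[C3:] Node $i$ never stores more than $O(|N_i|)$ words.
\end{enumerate}
They apply to the whole computation, including any preparation.

Write $\|\cdot\|$ for the max norm and the induced matrix norm. Let $A_d=\mathrm{diag}\{a_{ii}\}$, $R=\{r_{ij}\}=I-A_d^{-1}A$ and $\bar R=\{|r_{ij}|\}$, and let $\rho$ be the spectral radius of $\bar R$.

\begin{defn}\label{def:1}
The matrix $A$ is {\em generalised diagonally dominant} if all $a_{ii}>0$ and $\rho<1$. For a fixed constant $c\ge1$, the system (\ref{eq:Axb}) is {\em polynomially conditioned} if, in addition, the entries of $A$ and $b$ are integers of magnitude at most $n^c$ and $\|(I-\bar R)^{-1}\|\le n^c$.
\end{defn}

\begin{rem}
For positive $d_i$, put $\varrho_i=\sum_{j\ne i}|a_{ij}|d_j/(a_{ii}d_i)$, as in \cite{ZCF}. If all $\varrho_i\le1-1/\kappa$, then $\|(I-\bar R)^{-1}\|\le\kappa\max_{i,j}d_i/d_j$. So the definition allows $\kappa$ and the spread of the scaling to be arbitrary fixed powers of $n$.
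\end{rem}

The constant $c$ is known to the nodes, implicit constants may depend on it, and $n$ is taken to be large. A vector is {\em bounded} if its norm is $n^{O(1)}$. The phrases {\em with high probability} (w.h.p.) and {\em to working precision} mean failure probability and absolute error at most $n^{-C}$, where $C$ can be any prescribed constant.

\section{Distributed Solver for Linear Systems}\label{sec3}

\subsection{Balanced Systems}

Each node $i$ simulates $O(|N_i|)$ {\em sites}, two of which are its {\em main sites}. The sites form a connected graph $\hat G$ with $\nu=O(n^2)$ vertices, degrees at most three and diameter $O(\delta\log n)$. It is constructed in the Appendix. To obey C1--C3, it suffices that each site stores $O(1)$ words and uses $O(1)$ operations and words of communication per iteration. All procedures below do so.

\begin{defn}\label{def:2}
A matrix $B=\{B_{uv}\}$ of words, indexed by the sites, is {\em balanced} with margin $\gamma>0$ if:
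\begin{enumerate}
\item $B_{uu}\le1$, and the off-diagonal entries are non-positive and vanish outside the edges of $\hat G$;
\item all row sums and all column sums are at least $\gamma$;
\item every directed path along non-zero off-diagonal entries meets a main site at least once in every $O(\log n)$ steps.
\end{enumerate}
\end{defn}

By Lemma~\ref{lem:scale} in the Appendix, (\ref{eq:Axb}) reduces to $O(\log^2n)$ successive systems
\begin{align}
By=f \label{eq:Byf}
\end{align}
with $B$ balanced, $\gamma=n^{-O(1)}$ known and $f$ bounded. Decreasing $\gamma$, we may assume that
\begin{align*}
\gamma=K^{-J},\qquad K=2^J,\qquad J=\Theta(\sqrt{\log n}).
\end{align*}
Let $\Lambda$ be an odd integer close to a large constant times $\log n$, and set
\begin{align*}
\eta=\frac1{64K^3},\quad \theta=\frac{\eta}{80},\quad \tau=\frac\theta\Lambda,\quad Y=\frac8{\tau^2},\quad L=\frac\Lambda{\eta^2}.
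\end{align*}
Let $Z$ be the least power of two with $Z\ge16\nu/\eta$. Finally, $M=K^{C_0}$ for a constant $C_0$ chosen in the proof of Theorem~\ref{thm:1}. Thus $\poly(M)=2^{O(\sqrt{\log n})}$, and this factor absorbs all powers of $\log n$.

\subsection{Cells and Terminals}

The sites are partitioned into connected {\em cells} of between $M$ and $3M$ sites. Each cell independently picks one of its sites uniformly at random as its {\em terminal}. Let $T$ be the set of terminals.

Given $f$ and $x\in\mathbb R^T$, the {\em Dirichlet problem} asks for the vector $y$ with $y_u=x_u$ for $u\in T$ and $(By)_u=f_u$ for $u\notin T$. It has a unique solution, by diagonal dominance. When $f=0$, we write this solution as $Hx$. The Schur complement $S$ of $B$ on $T$ is given by $Sx=(BHx)_T$. It is never stored. For $0\le j\le J$, put
\begin{align}
s_j=K^{-j},\qquad S_j=S+(s_j-\gamma)I,\qquad P_j=s_jS_j^{-1}. \label{eq:Sj}
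\end{align}
Then $S_J=S$. We call $j$ the {\em level}.

\subsection{Samplers}

A sampler of level $j$ is a sparse random substitute for $P_j$. It is the average of $L$ independent {\em draws}.

In one draw, each terminal $v$ independently chooses $\xi_v$ uniformly from $\{1/Z,2/Z,\ldots,1\}$, and buckets $h_1(v),\ldots,h_\Lambda(v)$ uniformly from $\{1,\ldots,Y\}$. These choices form the {\em seed}. For a site $u$ and a terminal $v$, let
\begin{align*}
p_{uv}=(HP_j)_{uv},\qquad z_{uv}=p_{uv}/\xi_v.
\end{align*}
Let $\beta_1(v),\beta_2(v),\ldots$ be the $O(\log n)$ bits of the name of $v$, and put $\beta_0(v)=1$. For each triple $(a,t,l)$, the {\em test vector} $\phi^{a,t,l}\in\mathbb R^T$ has entry $\beta_l(v)/\xi_v$ if $h_a(v)=t$, and zero otherwise. The corresponding {\em measurement} at $u$ is
\begin{align}
m_u^{a,t,l}=(HP_j\phi^{a,t,l})_u=\sum_{v:\,h_a(v)=t}\beta_l(v)z_{uv}. \label{eq:meas}
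\end{align}
Approximate measurements are stored at the terminals only. We call them, and the sampler, {\em accurate} if all their errors are at most $\theta/4$.

Measurements at a site $u$ are {\em decoded} as follows. For each $a$, start from the zero vector. For each $t$ with $m_u^{a,t,0}\ge4\theta$, form the name whose $l$-th bit is one exactly when $m_u^{a,t,l}\ge2\theta$, and set the entry with this name to $m_u^{a,t,0}$. Let $(\hat z_{uv})_{v\in T}$ be the entrywise median of the $\Lambda$ resulting sparse vectors.

The draw is the $T\times T$ matrix with entry one where $\hat z_{uv}\ge1$, and zero elsewhere.

\subsection{The Algorithm}

For a system $S_mx=g$ with $1\le m\le J$, define the {\em steps}
\begin{align}
\text{level }0:&\quad x\leftarrow x+\tfrac12(g-S_mx), \label{eq:step0}\\
\text{level }j\ (1\le j<m):&\quad x\leftarrow x+s_j^{-1}Q(g-S_mx), \label{eq:stepj}
\end{align}
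where $Q$ is a sampler of level $j$. Let $\Cyc(-1)$ be empty. For $j\ge0$, let $\Cyc(j)$ consist of $\Cyc(j-1)$, a step of level $j$, and $\Cyc(j-1)$ again. The solver is listed as Algorithm~\ref{alg1}. A stage has fewer than $\Lambda K^2$ steps, so the supply of samplers is sufficient.

\begin{algorithm}[ht]
\caption{(Constant-Storage Solver for a Balanced System)}\label{alg1}
\begin{itemize}
\item \textbf{Initialization:} Form the cells and choose the terminals. Let $y^0$ solve the Dirichlet problem for $f$ and $x=0$. Store $\tilde f=(f-By^0)_T$.
\item \textbf{Main loop:} At stage $m=1,\ldots,J$, do the following.
\begin{enumerate}
\item If $m<J$, choose seeds for $J\Lambda K^2$ samplers of level $m$, and take as right-hand sides the vectors $g=s_m\phi$ for all their test vectors $\phi$. If $m=J$, take $g=\tilde f$.
\item For each $g$, start from $x=0$ and apply $\Cyc(m-1)$ to $S_mx=g$, $\Lambda K$ times. Each step of positive level takes a sampler not used in any earlier step or stage. All right-hand sides of the stage use the same sequence of samplers.
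\item If $m<J$, store the results as the measurements at the terminals.
\end{enumerate}
\item \textbf{Output:} Solve the Dirichlet problem for $f$ and the vector $x$ of stage $J$.
\end{itemize}
\end{algorithm}

\section{Analysis of the Basic Operations}\label{sec4}

\subsection{Pooling Storage}

\begin{lem}\label{lem:cell}
(a) The cells can be formed in $O(\delta\log n)$ iterations.

(b) Each cell can emulate a processor with $O(M)$ words of memory, at a cost of $\poly(M)$ iterations per instruction. The processor can access the registers of its sites and exchange words with adjacent cells.

(c) If the cells hold $t$ words for announcement in total, these can be shown one after another to all cells in $\poly(M)(t+\delta)$ iterations.
\end{lem}

\begin{IEEEproof}
(a) Build a breadth-first tree of $\hat G$ from a main site of node 1, and let all sites learn its depth $d$. Working upwards, each site adds one to the counts sent by its children. If the total is at least $M$, it closes a cell and sends zero. Otherwise it sends the total. A cell closed below the root has fewer than $2M$ sites, and one closed at the root has fewer than $3M$. If fewer than $M$ sites remain at the root, they join an adjacent cell.

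(b) Number the sites of the cell, and let each contribute $O(1)$ words. One site runs the program. It reaches any word or register by a broadcast and a reply along the tree of the cell. To receive a word from each adjacent cell, it polls the at most $9M$ boundary edges in turn.

(c) An upward pass counts the words in each subtree, and a downward pass assigns to the cells disjoint intervals of serial numbers covering $1,\ldots,t$. Word number $i$, leaving from a site of depth $d'$, starts at time $i+d-d'$ and climbs one edge per time unit. It reaches the root at time $i+d$, so no two words meet and no queue is needed. The root streams the words down the tree. We let each time unit last $\poly(M)$ iterations, so that the cells can process each word.
\end{IEEEproof}

The proof of (a) also shows that a connected graph with degrees at most three and at least $\ell$ vertices splits into connected pieces of between $\ell$ and $3\ell$ vertices.

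\subsection{Recovery from the Terminals}

The next lemma is what allows the values outside $T$ to be discarded.

\begin{lem}\label{lem:rec}
W.h.p.\ over the choice of $T$, a deterministic procedure solves every Dirichlet problem with bounded data to working precision in $\poly(M)$ iterations, using $O(1)$ words per site.
\end{lem}

\begin{IEEEproof}
Let $\sigma_u$ and $\sigma'_u$ be the sums of row $u$ and column $u$ of $B$. Put $w_u=(\sigma_u+\sigma'_u)/2\ge\gamma$ and $w_{uv}=(|B_{uv}|+|B_{vu}|)/2$. Then
\begin{align}
e^TBe=\sum_{\{u,v\}}w_{uv}(e_u-e_v)^2+\sum_uw_ue_u^2, \label{eq:energy}
\end{align}
where the first sum is over the edges of $\hat G$.

Let $q=\log_2(1/\gamma)$. For $1\le i\le q$, let $\hat G_i$ contain all sites and the edges with $w_{uv}\ge2^{-i}$. A site $u$ is an {\em $i$-anchor} if $u\in T$ or $w_u\ge2^{-i}$. A component of $\hat G_i$ is {\em free} if it has no $i$-anchor. Let $X_i$ be the space of vectors that are constant on each free component and zero elsewhere. Let $X_0$ be the space of vectors vanishing on $T$. Then $X_0\supseteq X_1\supseteq\cdots\supseteq X_q=\{0\}$. With $\Pi_i$ the orthogonal projection onto $X_i$, define on $X_0$
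\begin{align*}
W=\sum_{i=1}^q2^{-i}(\Pi_{i-1}-\Pi_i),\qquad W^{-1}=\sum_{i=1}^q2^{i}(\Pi_{i-1}-\Pi_i),
\end{align*}
and put $\|e\|_W^2=e^TWe$. We compare $B$ with $W$ from both sides.

{\em Upper bound.} Let $e\in X_{i-1}$. In
\begin{align*}
(Be)_u=\sigma_ue_u+\sum_{v\ne u}|B_{uv}|(e_u-e_v),
\end{align*}
every non-zero term has a coefficient of at most $4\cdot2^{-i}$. This is clear for $i=1$. For $i\ge2$, it holds because $e_u\ne0$ forces $w_u<2^{1-i}$, and $e_u\ne e_v$ forces $w_{uv}<2^{1-i}$. The degrees are at most three, so $\|Be\|_2\le28\cdot2^{-i}\|e\|_2$. The same argument applies to $B^T$.

For $e,e'\in X_0$, write $e^{(i)}=(\Pi_{i-1}-\Pi_i)e\in X_{i-1}$, and likewise for $e'$. Using the bound for $B$ or for $B^T$, whichever is smaller, we obtain
\begin{align}
|e'^TBe|\le28\sum_{i,j}2^{-\max\{i,j\}}\|e^{(i)}\|_2\|e'^{(j)}\|_2\le168\|e\|_W\|e'\|_W. \label{eq:cont}
\end{align}
The last step uses $2^{-\max\{i,j\}}=2^{-i/2}2^{-j/2}2^{-|i-j|/2}$ and $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$.

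{\em Lower bound.} Let $\ell=3M\Lambda$. For each $i$, split every component of $\hat G_i$ with at least $\ell$ sites into connected pieces of between $\ell$ and $3\ell$ sites. This splitting is used only in the analysis and does not depend on $T$. A piece $F$ misses $T$ with probability
\begin{align*}
\prod_{\text{cells }C}\Big(1-\frac{|F\cap C|}{|C|}\Big)\le\exp\Big(-\frac{|F|}{3M}\Big)\le\exp(-\Lambda).
\end{align*}
So w.h.p.\ each of these pieces, at most $q\nu$ in all, contains a terminal. Assume this, and regard each smaller component as a single piece.

Let $e\in X_0$, and let $\mathcal E_F$ be the part of (\ref{eq:energy}) coming from the edges and sites inside a piece $F$ of $\hat G_i$. Suppose that $F$ contains an $i$-anchor. Following a path to it, we can write each $e_u$, $u\in F$, as a sum of at most $3\ell$ terms whose squares occur in $\mathcal E_F$ with weight at least $2^{-i}$. Hence $e_u^2\le3\ell\,2^i\mathcal E_F$. Otherwise $F$ is a free component. The same bound then holds for $(e_u-e_v)^2$ with $u,v\in F$, and hence for $(e_u-(\Pi_ie)_u)^2$. Summing over sites and pieces gives $\|e-\Pi_ie\|_2^2\le9\ell^22^ie^TBe$. Therefore
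\begin{align}
\|e\|_W^2\le\sum_{i=1}^q2^{-i}\|e-\Pi_ie\|_2^2\le\mu^{-1}e^TBe,\qquad\mu=\frac1{9\ell^2q}. \label{eq:coer}
\end{align}

{\em The iteration.} Start with $y=x$ on $T$ and $y=0$ elsewhere, and repeat
\begin{align*}
y\leftarrow y+\omega W^{-1}\Pi_0(f-By),\qquad\omega=\mu/168^2.
\end{align*}
The error $e$ lies in $X_0$. By (\ref{eq:cont}) and (\ref{eq:coer}),
\begin{align*}
\|e-\omega W^{-1}\Pi_0Be\|_W^2\le(1-2\omega\mu+168^2\omega^2)\|e\|_W^2=\Big(1-\frac{\mu^2}{168^2}\Big)\|e\|_W^2.
\end{align*}
The norm $\|\cdot\|_W$ is within a factor $n^{O(1)}$ of the max norm. So $\poly(M)$ repetitions suffice, the iterates stay bounded, and rounding errors grow by a factor of at most $n^{O(1)}$.

It remains to apply $W^{-1}$. We accumulate its terms one at a time. To apply $\Pi_i$, the $i$-anchors flood a flag through $\hat G_i$ for $3\ell$ iterations. The sites not reached are exactly those of the free components, and these components have fewer than $\ell$ sites. Each of them elects its smallest name, builds a tree, and computes an average along it. This takes $O(\ell)$ iterations and $O(1)$ words per site, which are reused for the next $i$.
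\end{IEEEproof}

\begin{rem}
The Jacobi method cannot replace this procedure. Two sites outside $T$ may form a loop of gain $1-O(\gamma)$, on which it needs $\Omega(1/\gamma)$ iterations. The projections $\Pi_i$ treat such a loop as a single unknown.
\end{rem}

From now on we fix $T$ as in Lemma~\ref{lem:rec}. Products with $H$ and $S_m$ then cost $\poly(M)$ iterations.

\subsection{A Maximum Principle}

\begin{lem}\label{lem:max}
The matrices $H$ and $P_j$ are non-negative with row sums at most one, and $I-S$ is non-negative with row sums at most $1-\gamma$. If $p_{uv}>0$, there is a directed path from $u$ to $v$, along non-zero entries of $B$, on which the values $p_{\cdot v}$ strictly increase.
\end{lem}

\begin{IEEEproof}
The matrix $I-B$ is non-negative with row sums at most $1-\gamma$. Regard it as the transition matrix of a walk that may be killed. Then $H_{uv}$ is the probability that the walk from $u$ first meets $T$ at $v$, which gives the claim for $H$. The claim for $I-S$ follows from $(I-S)x=((I-B)Hx)_T$. The Neumann series for $S_j=(1-\gamma+s_j)I-(I-S)$ gives the claim for $P_j$.

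Let $p$ be column $v$ of $HP_j$. Then $(Bp)_u=0$ for $u\notin T$, and $(Bp)_u=-(s_j-\gamma)p_u\le0$ for $u\in T\setminus\{v\}$. So $p_u\le((I-B)p)_u$ for all $u\ne v$. If also $p_u>0$, some $u'\ne u$ with $B_{uu'}\ne0$ must have $p_{u'}>p_u$. Repeating this step produces a path, which can stop only at $v$.
\end{IEEEproof}

\subsection{Properties of the Samplers}

We use the following Chernoff bound. A sum of independent variables in $[0,t]$, with mean at most $\lambda$, exceeds $2\lambda$ with probability at most $\exp(-\lambda/(3t))$. Note that $\sum_vp_{uv}\le1$ by Lemma~\ref{lem:max}, and that $\Pr(\xi_v\le t)\le t$.

\begin{lem}\label{lem:sample}
(a) W.h.p.\ over the seed of a draw, the following holds at all sites $u$. Decoding any measurements with errors at most $\theta/2$ gives $|\hat z_{uv}-z_{uv}|\le5\theta$ for all $v$.

(b) Fix $r\in\mathbb R^T$. W.h.p.\ over the seed of a sampler $Q$ of level $j$, all accurate measurements give
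\begin{align}
\|Qr-P_jr\|\le\eta\|r\|. \label{eq:Q}
\end{align}
\end{lem}

\begin{IEEEproof}
(a) Fix $u$. Call $v$ {\em heavy} if $z_{uv}>\tau$, and {\em light} otherwise. The expected number of heavy terminals is at most $1/\tau$, so w.h.p.\ there are at most $2/\tau$. Given this, each $h_a$ puts them into distinct buckets with probability at least $1-2/(\tau^2Y)=3/4$. So w.h.p.\ more than half of the $h_a$ do so.

The sum of $z_{uv}$ over the light terminals of a given bucket has independent terms in $[0,\tau]$. Its mean is at most $(1+\ln Z)/Y\le\theta/4$. It therefore exceeds $\theta/2$ with probability at most $\exp(-\Lambda/12)$, and w.h.p.\ this happens for no bucket.

Consider an $a$ that separates the heavy terminals. If bucket $t$ has no heavy terminal, its measurements are at most $\theta$ and it is ignored. If it has the heavy terminal $v$, then by (\ref{eq:meas}) its $l$-th measurement is within $\theta$ of $\beta_l(v)z_{uv}$. If this bucket is ignored, then $z_{uv}<5\theta$. If not, then $z_{uv}\ge3\theta$, so every bit of the name is read correctly and the value is within $\theta$. Light terminals receive the value zero. Thus more than half of the $\Lambda$ vectors have error at most $5\theta$, and so has their median. A union bound over $u$ proves (a).

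(b) Let $\|r\|=1$ and fix $u\in T$. Define $\tilde Q$ like $Q$, with $z$ in place of $\hat z$. The event $z_{uv}\ge1$ has probability between $p_{uv}-1/Z$ and $p_{uv}$. So the mean of $(\tilde Qr)_u$ is within $\nu/Z\le\eta/16$ of $(P_jr)_u$. Also, $L(\tilde Qr)_u$ is a sum of independent terms of magnitude at most one, with total variance at most $L$. By Bernstein's inequality, $(\tilde Qr)_u$ is within $\eta/4$ of its mean, except with probability $2\exp(-\Omega(\Lambda))$.

By (a), the draws of $Q$ and $\tilde Q$ can differ only where $|z_{uv}-1|\le5\theta$. This event depends only on the seed and has probability at most $15\theta p_{uv}+1/Z$. The expected number of such entries in row $u$, over all $L$ draws, is at most $\eta L/4$. W.h.p.\ the number is at most $\eta L/2$, and then $|(Qr-\tilde Qr)_u|\le\eta/2$. The three errors add up to less than $\eta$.
\end{IEEEproof}

A sampler couples distant terminals, and the sites between them store nothing about it. The next lemma recomputes the routes when they are needed.

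\begin{lem}\label{lem:deliver}
W.h.p., an accurate sampler can be applied to any vector $r$ of words in $\poly(M)(\sqrt n+\delta)$ iterations, using $O(M)$ words per cell.
\end{lem}

\begin{IEEEproof}
We treat the $L$ draws one after another, and assume the conclusion of Lemma~\ref{lem:sample}(a). Each terminal $u$ must learn $r_v$ for all $v$ with $\hat z_{uv}\ge1$.

{\em Lists.} For $i=1,\ldots,3M$, apply $H$ to the stored vectors of measurements, one at a time, and let each cell record the values at its $i$-th site. Since $\|H\|\le1$, the errors are at most $\theta/2$. The cell decodes these values, adds every $v$ with $\hat z_{uv}\ge1/2$ to its {\em list}, and erases the values. This takes $\poly(M)$ iterations in all.

A terminal $v$ enters the list of a cell $C$ only if $z_{uv}\ge1/4$ for some $u\in C$. This requires $\xi_v\le4\sum_{u\in C}p_{uv}$. These events are independent and their probabilities add up to at most $12M$. So w.h.p.\ every list has at most $24M$ entries.

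Suppose that $\hat z_{uv}\ge1$. Fix a path from $u$ to $v$ as in Lemma~\ref{lem:max}. Every site $u'$ on it has $z_{u'v}\ge1-5\theta$, and hence $\hat z_{u'v}\ge1/2$. So $v$ is in the list of every cell met by the path.

{\em Short paths.} Initially the cell of $v$ holds the pair $(v,r_v)$. In one {\em wave}, each cell shows its pairs to the adjacent cells, which keep those named in their lists. A wave takes $\poly(M)$ iterations. By Definition~\ref{def:2}, $O(\sqrt n\log n)$ waves deliver $r_v$ to $u$ whenever the path has fewer than $\sqrt n$ main sites.

{\em Long paths.} Each main site independently becomes a {\em landmark} with probability $\Lambda/\sqrt n$. W.h.p.\ there are $O(\Lambda\sqrt n)$ landmarks, and every fixed path with at least $\sqrt n$ main sites contains one. (There are at most $\nu^2$ such paths.) The cells containing landmarks announce their lists by Lemma~\ref{lem:cell}(c). Each terminal $v$ that has seen its own name then announces $(v,r_v)$, and each cell keeps the pairs named in its list. In total $O(M\Lambda\sqrt n)$ words are announced, and all remaining deliveries are made.
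\end{IEEEproof}

\section{Convergence Rate of Algorithm \ref{alg1}}\label{sec5}

\subsection{General Bound on the Convergence Time}

Each step acts linearly on the error $e=x-S_m^{-1}g$. The next lemma bounds this action in exact arithmetic.

\begin{lem}\label{lem:cycle}
Consider the $\Lambda K$ cycles of stage $m$. Suppose that their samplers are accurate, and that none depends on the seed of a later one. Take a run of consecutive steps, and a vector $e$ that does not depend on the seeds of the samplers in the run. W.h.p.\ the run maps $e$ to a vector of norm at most $\gamma^{-2}\|e\|$. If the run is one full cycle, the norm is at most $(1-1/(2K))\|e\|$.
\end{lem}

\begin{IEEEproof}
The argument below invokes (\ref{eq:Q}) at most $\poly(M)$ times, because its induction branches three ways and has depth at most $J$. Each time, $r$ is a function of $e$ and of earlier samplers, and so is independent of the seed of $Q$. By Lemma~\ref{lem:sample}(b), we may assume that (\ref{eq:Q}) holds every time.

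Let $\alpha_j=(1+4K\eta)^{2^j-1}$. For $j\le J$ we have $\alpha_j\le\exp(4K^2\eta)\le1+1/(8K)$. Let $E_j$ denote the error map of any occurrence of $\Cyc(j)$. We claim that, for $0\le j<m$,
\begin{align}
\|E_je\|\le\alpha_j\|e\|,\quad\|S_mE_je\|\le\alpha_j\|S_me\|,\quad\|S_mE_je\|\le4s_j\|e\|. \label{eq:three}
\end{align}
By Lemma~\ref{lem:max}, $E_0=I-S_m/2$ is non-negative with row sums at most $1-s_m/2$. It commutes with $S_m$, and $\|S_m\|\le3$. This proves the case $j=0$, and also the contraction when $m=1$.

Let $j\ge1$ and $\alpha=\alpha_{j-1}$. Let $e'$ be the image of $e$ under the first $\Cyc(j-1)$. The step of level $j$ maps $e'$ to $e^a+e^b$, where
\begin{align*}
e^a=(I-S_j^{-1}S_m)e'=(1-s_m/s_j)P_je',\qquad e^b=s_j^{-1}(P_j-Q)S_me'.
\end{align*}
The matrix $P_j$ commutes with $S_m$, and $S_mP_j=s_jI-(s_j-s_m)P_j$ has norm at most $2s_j$. The induction hypothesis and (\ref{eq:Q}) therefore give
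\begin{align*}
\|e^a\|&\le(1-s_m/s_j)\alpha\|e\|,\\
\|S_me^a\|&\le\min\{\alpha\|S_me\|,\ 2\alpha s_j\|e\|\},\\
\|e^b\|&\le\min\{\alpha\eta s_j^{-1}\|S_me\|,\ 4K\eta\|e\|\}.
\end{align*}
Now apply the hypothesis for the second $\Cyc(j-1)$ to $e^a$ and $e^b$ separately. For the residual, use the middle inequality of (\ref{eq:three}) on $e^a$ and the last one on $e^b$. This gives
\begin{align}
\|E_je\|&\le\alpha^2(1-s_m/s_j+4K\eta)\|e\|, \label{eq:contr}\\
\|S_mE_je\|&\le(\alpha^2+4K\eta\alpha)\|S_me\|,\nonumber\\
\|S_mE_je\|&\le(2\alpha^2+16K^2\eta)s_j\|e\|.\nonumber
\end{align}
Since $\alpha_j=\alpha^2(1+4K\eta)$, the claim follows. For $j=m-1$ we have $s_m/s_j=1/K$, and the factor in (\ref{eq:contr}) is at most $1-1/(2K)$.

Next consider a run inside one cycle. Split it just after its unique step of highest level. The first part consists of steps of levels $j_0<j_1<\cdots<j_t$, with a full $\Cyc(j_i-1)$ between the steps of levels $j_i$ and $j_{i+1}$. Let $n_i$ be the norm just after the step of level $j_i$. A step of level $j\ge1$ maps $e'$ to a vector of norm at most $\|e'\|+\eta s_j^{-1}\|S_me'\|$. Hence $n_0\le K^{j_0}\|e\|$. By (\ref{eq:three}), or by $\|S_m\|\le3$ if $j_i=0$,
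\begin{align*}
n_{i+1}\le(2+4K\eta K^{j_{i+1}-j_i})n_i\le K^{j_{i+1}-j_i}n_i.
\end{align*}
So $n_t\le K^{J-1}\|e\|$. The second part consists of at most $J$ blocks, each a $\Cyc(j-1)$ followed by a step of level $j$. By the bounds on $e^a$ and $e^b$, a block at most doubles the norm. The whole run thus has gain at most $K^{J-1}2^J=1/\gamma$.

A general run consists of at most two such partial runs and some full cycles, which contract.
\end{IEEEproof}

\begin{thm}\label{thm:1}
Fix $c\ge1$. There is a randomised algorithm obeying C1--C3 with the following property. On every connected network with $n$ nodes and diameter $\delta$, and for every polynomially conditioned generalised diagonally dominant system (\ref{eq:Axb}), it stops after
\begin{align*}
2^{O(\sqrt{\log n})}(\sqrt n+\delta)
\end{align*}
iterations. With probability at least $1-n^{-c}$, every node $i$ then holds a value $\hat x_i$ with $|\hat x_i-x_i^\star|\le n^{-c}$.
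\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:scale}, it suffices to show that Algorithm~\ref{alg1}, run with new random choices, solves (\ref{eq:Byf}) to working precision w.h.p.\ within these bounds. Any operation that would exceed its allotted time or storage is abandoned, so the resource bounds always hold.

{\em Storage.} There are at most $J^2\Lambda K^2$ samplers. Each has $L$ draws, and each draw has $O(\Lambda Y\log n)$ test vectors. So a terminal needs $K^{O(1)}$ words for all seeds, measurements and iterates, and decoding needs $K^{O(1)}$ more. These counts do not depend on $M$. Choose $C_0$ so that $M$ exceeds their sum. Each cell has one terminal, so Lemma~\ref{lem:cell}(b) provides the memory. Outside the cell memories, a site holds only $O(1)$ entries of vectors at a time, because products with $H$, $S_m$ and the samplers are performed one at a time.

{\em Time.} There are $\poly(M)$ such products and $\poly(M)$ further cell instructions. Lemmas~\ref{lem:cell}, \ref{lem:rec} and \ref{lem:deliver} give $\poly(M)(\sqrt n+\delta)$ iterations.

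{\em Correctness.} Consider an ideal execution that differs from the real one in two ways. All deliveries in Lemma~\ref{lem:deliver} succeed. Also, any vector of measurements that is not accurate at the end of its stage is replaced by a rounded exact one. All samplers of the ideal execution are accurate.

The right-hand sides of a stage are processed separately. So a sampler is a function of its own seed and of the samplers used in the stage that built it. Until it is used, its seed influences nothing except its own measurements. The independence hypotheses of Lemma~\ref{lem:cycle} therefore hold at every stage. They hold for the initial error of each right-hand side. They also hold for the rounding error made in any step, with respect to the steps after it.

Fix a right-hand side $g$. Its initial error has norm at most $\|g\|/\gamma=n^{O(1)}$. By linearity, the error at any later time is the sum of the images of the initial error and of the rounding errors made so far. By Lemma~\ref{lem:cycle}, w.h.p.\ each of these is amplified by at most $\gamma^{-2}$. Induction on the steps shows that all iterates are bounded, so each step can be carried out with an error of at most $\epsilon=n^{-C}$, for any prescribed $C$. The final error is at most
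\begin{align*}
\Big(1-\frac1{2K}\Big)^{\Lambda K}\frac{\|g\|}\gamma+\Lambda K^2\gamma^{-2}\epsilon.
\end{align*}
This is below any prescribed inverse power of $n$ once $\Lambda/\log n$ and $C$ are large enough.

Hence w.h.p.\ no replacement takes place. By Lemma~\ref{lem:deliver}, w.h.p.\ all deliveries also succeed in the real execution, and the two executions coincide. Stage $J$ then solves $Sx=\tilde f$ to working precision. For the exact solution $x$, the vector $y^0+Hx$ solves (\ref{eq:Byf}). Since $\|H\|\le1$, the output is correct to working precision.
\end{IEEEproof}

\subsection{Optimality of the Bound}

For an integer $2\le\kappa\le n^c$, let $\mathcal A_\kappa$ be the set of systems with integer entries of magnitude at most $n^c$, $a_{ii}>0$ and $\|\bar R\|\le1-1/\kappa$. These systems are polynomially conditioned.

\begin{thm}\label{thm:2}
Suppose that an algorithm obeys C1 and solves every system of $\mathcal A_\kappa$ on a given network, with error at most $1/10$ and with probability at least $2/3$.

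(a) On any network of diameter $\delta$, it needs at least $\min\{\kappa,\delta\}$ iterations.

(b) On some network with $n$ nodes and diameter at most $\log_2n$, it needs $\Omega(\min\{\kappa,\sqrt n/\log^2n\})$ iterations.
\end{thm}

\begin{IEEEproof}
On a path $i_0,i_1,\ldots,i_l$ with $l\le\kappa$, impose $x_{i_0}=\beta\in\{0,1\}$ and $\kappa x_{i_t}=(\kappa-1)x_{i_{t-1}}$. Impose $x_i=0$ at unused nodes. Since $(1-1/\kappa)^\kappa\ge1/4$, the output of $i_l$ reveals $\beta$. A shortest path of length $\min\{\kappa,\delta\}$ proves (a).

For (b), let $l$ be the largest power of two not exceeding $\min\{\kappa,\sqrt n/4\}$. Take $\lfloor\sqrt n\rfloor$ disjoint paths of $l$ nodes, and a complete binary tree with $l$ leaves. Join leaf $t$ to the $t$-th node of every path, and attach all remaining nodes to the root. Give each path the equations above, with its own uniform random bit.

Let $V_t$ consist of the path nodes and leaves at positions $t,\ldots,l$, the ancestors of these leaves, and the attached nodes. An edge from $V_{t+1}$ to a node outside $V_t$ joins an ancestor of leaf $t$ to its left child. There are at most $\log_2l$ such edges.

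Fix the random choices of the algorithm. The initial states in $V_2$ do not depend on the bits. By induction, the states in $V_{k+2}$ after $k\le l-2$ iterations are determined by $k\log_2l$ messages, which contain $O(k\log^2n)$ bits. These states include the outputs at the ends of all paths. So all $\lfloor\sqrt n\rfloor$ bits are recovered with probability at most $2^{O(k\log^2n)-\lfloor\sqrt n\rfloor}$. Hence either $k\ge l-1$ or $k=\Omega(\sqrt n/\log^2n)$.
\end{IEEEproof}

\begin{cor}\label{cor:1}
Let $\log_2n\le\delta<n$ and $2\le\kappa\le n^c$. Let $k^\star$ be the least number of iterations in which an algorithm obeying C1--C3 can solve all systems of $\mathcal A_\kappa$, on all $n$-node networks of diameter at most $\delta$, with error and failure probability at most $n^{-c}$. Then
\begin{align*}
\Omega\Big(\frac{\min\{\kappa,\sqrt n+\delta\}}{\log^2n}\Big)\le k^\star\le2^{O(\sqrt{\log n})}\min\{\kappa,\sqrt n+\delta\}.
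\end{align*}
The same bounds hold if C2 and C3 are dropped.
\end{cor}

\begin{IEEEproof}
The Jacobi method obeys C1--C3 and contracts the error by $1-1/\kappa$, so it needs $O(\kappa\log n)$ iterations. Use this method or that of Theorem~\ref{thm:1}, whichever is faster. The lower bound follows from Theorem~\ref{thm:2}, which uses only C1.
\end{IEEEproof}

\begin{rem}
The bound $\rho^{k+1}$ of \cite{ZCF} corresponds to a convergence time of order $1/(1-\rho)$. Corollary~\ref{cor:1} shows that, in the worst case, a convergence time of order $\kappa$ is essentially unavoidable while $\kappa\le\sqrt n+\delta$. For larger $\kappa$, up to any fixed power of $n$, the constraints C1--C3 do not force it.
\end{rem}

\section{Illustrating Examples}\label{sec6}

\subsection{Example 1: Transport on a Torus}

On the $\sqrt n\times\sqrt n$ torus, consider
\begin{align*}
2\kappa x_{p,q}-(\kappa-1)(x_{p+1,q}+x_{p,q+1})=2.
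\end{align*}
Here $x^\star=\one$ and $\rho=1-1/\kappa$. Since $a_{ij}a_{ji}=0$ for all $i\ne j$, the BP solver coincides with the Jacobi method, and its error after $k$ iterations is exactly $\rho^{k+1}$. For $\kappa=n^2$, it needs about $n^2\ln2$ iterations to halve the error. Theorem~\ref{thm:1} gives $n^{1/2+o(1)}$ iterations under the same constraints. By Theorem~\ref{thm:2}(a), no solver for $\mathcal A_\kappa$ has a smaller exponent on this network.

\subsection{Example 2: Non-reversible Markov Chains}

Let $P$ be the transition matrix of a chain that moves along the links of $G$, and let $\beta<1$ be a discount factor. Suppose that all data are bounded rationals with a common denominator $n^{O(1)}$. The discounted value vector solves $(I-\beta P)x=b$, and the PageRank vector solves $(I-\beta P^T)x=(1-\beta)b$. The second matrix need not be row diagonally dominant. In both cases, however, $\|(I-\bar R)^{-1}\|\le n/(1-\beta)$. So Theorem~\ref{thm:1} applies whenever $1-\beta\ge n^{-O(1)}$, with no assumption on reversibility or mixing time.

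\section{Conclusions}\label{sec7}

For polynomially conditioned generalised diagonally dominant systems, a constant number of words per link is enough to converge in $n^{o(1)}(\sqrt n+\delta)$ iterations, whether or not the matrix is symmetric. Together with the Jacobi method, this determines the optimal worst-case convergence time under C1--C3 up to a subpolynomial factor.

The result is asymptotic. The overhead $2^{O(\sqrt{\log n})}$ has a large constant in the exponent, and we do not claim an advantage over BP at practical sizes. Unlike BP, the algorithm also uses node names, randomness and a common clock. We have not determined whether the storage constraint C3 is compatible with the best iteration count for each individual network, or with the same bound over one-way links.

\section*{Appendix}

\begin{lem}\label{lem:scale}
A polynomially conditioned system (\ref{eq:Axb}) can be solved to working precision by solving $O(\log^2n)$ balanced systems on $\hat G$ in succession, each to working precision. These systems have bounded right-hand sides and a known margin $n^{-O(1)}$. The reduction uses $O(1)$ words per site and $O(\log^2n)$ further iterations.
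\end{lem}

\begin{IEEEproof}
{\em Removing signs and large degrees.} Node $i$ has two main sites, with unknowns $x_i^+$ and $x_i^-$, joined by an edge that carries zero entries. To each of them we attach two binary trees of depth $O(\log n)$, each with one leaf per neighbour $j\in N_i$. The equations are as follows.
\begin{itemize}
\item In the {\em copy tree}, each unknown equals its parent, and the root equals $x_i^\pm$.
\item In the {\em sum tree}, each internal unknown equals the sum of its children.
\item Leaf $j$ of the sum tree of $x_i^\pm$ equals $|r_{ij}|$ times leaf $i$ of a copy tree at node $j$. This is the copy tree of $x_j^\pm$ if $r_{ij}\ge0$, and that of $x_j^\mp$ otherwise. The two leaves are joined by an edge, even if $r_{ij}=0$.
\item The unknown $x_i^\pm$ equals the root of its sum tree plus $\pm b_i/a_{ii}$.
\end{itemize}
This defines $\hat G$ and a system $y=\hat Ry+\hat b$ with $\hat R\ge0$, which is solved by $x^\pm=\pm x^\star$. The graph has the properties stated in Section~\ref{sec3}. A directed path of $\hat R$ descends a sum tree, climbs a copy tree and reaches a main site. So $\hat R$ and $\hat R^T$ have the path property of Definition~\ref{def:2}.

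Eliminating the trees from $y=\hat Ry+\one$ leaves a system solved by $x^+=x^-=(I-\bar R)^{-1}b'$, for some positive bounded $b'$. Hence $y=\hat Ry+\one$ has a positive bounded solution $d^\star$. It follows that $\hat R$ has spectral radius less than one, and that the row and column sums of $\hat R$ and $(I-\hat R)^{-1}$ are at most a known power of two $\Gamma=n^{O(1)}$. Rounding the entries of $\hat R$ down to words preserves these bounds, and changes the solution only within working precision. We keep the notation $\hat R$ and $d^\star=(I-\hat R)^{-1}\one$ after rounding.

{\em Scaling.} For $0<\alpha\le\Gamma$, put $A_\alpha=(1+\alpha)I-\hat R$. A {\em scaling} for $\alpha$ is a pair of vectors $d,d'$, with entries in $[1/(4\Gamma),2\Gamma]$, such that $A_\alpha d\ge\frac12\one$ and $A_\alpha^Td'\ge\frac12\one$. Given a scaling, the matrix
\begin{align*}
B=\frac1{8\Gamma^3}\,\mathrm{diag}\{d'\}\,A_\alpha\,\mathrm{diag}\{d\}
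\end{align*}
and its transpose are balanced with margin $1/(64\Gamma^4)$. So one balanced system suffices to apply $A_\alpha^{-1}$ or its transpose.

For $\alpha=\Gamma$, the pair $d=d'=\one$ is a scaling. Given a scaling for $\alpha$, iterate
\begin{align*}
y\leftarrow A_\alpha^{-1}\big(\one+\tfrac\alpha2y\big)
\end{align*}
from $y=0$. Since $A_\alpha d^\star\ge\alpha d^\star$ and $A_\alpha^{-1}\ge0$, this map contracts by $1/2$ in the norm $\max_u|y_u|/d_u^\star$. That norm is within a factor $\Gamma$ of the max norm. So $O(\log n)$ steps at working precision give a vector $d$ with $\frac12\one\le A_{\alpha/2}d\le\frac32\one$. Its entries lie in the required range, because $(1+\Gamma)^{-1}I\le A_{\alpha/2}^{-1}\le(I-\hat R)^{-1}$ entrywise. The transposed iteration gives $d'$. We now have a scaling for $\alpha/2$, and we discard the old one.

After $O(\log n)$ halvings we reach $\alpha\le1/(2\Gamma)$. The map $y\mapsto A_\alpha^{-1}(\hat b+\alpha y)$ then contracts by $1/2$ in the max norm, and its fixed point is $(I-\hat R)^{-1}\hat b$. A further $O(\log n)$ steps give the solution. Only $O(1)$ vectors are stored at any time.
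\end{IEEEproof}

\end{document}
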